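# The effect of eigenvalue ordering on the conditioning of the generalized Schur decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regular $n\times n$ matrix pair with distinct eigenvalues has one generalized Schur decomposition for each ordering of its eigenvalues. We compare their sensitivities. For any two orderings, the relative Frobenius-norm condition numbers of the unitary factors satisfy $\kappa'\le46\kappa^4$, independently of $n$, and no exponent below $3$ is possible. For an adjacent swap, $\kappa'\le3\kappa^{5/2}$, and this exponent is optimal. For complex Gaussian pairs and orderings based only on the eigenvalues, we study the expected sum of the squared componentwise condition numbers of the basic perturbation vectors. Up to constants, it is minimized by sorting by modulus, which gives order $n^2$, and maximized by random ordering, for which we obtain an exact formula of order $n^2\log n$. For these pairs the ordering also decides the accuracy of the eigenvector-free eigenvalue condition number of Zhang, Li and Wei. Its overestimation factor is bounded on average after sorting, but is typically of order $\sqrt{\log n}$ in the bulk of a randomly ordered form.

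## 1 Introduction

Every pair $A,B\in\mathbb C^{n\times n}$ has a generalized Schur decomposition
$$A=UTV^H,\qquad B=URV^H,$$
with $U,V$ unitary and $T=(t_{ij})$, $R=(r_{ij})$ upper triangular. We always assume that $n\ge2$, that the pair is regular, and that the eigenvalues $\lambda_i=t_{ii}/r_{ii}$ are distinct. Each of their $n!$ orderings then determines the decomposition up to unimodular scalings of the columns of $U$ and $V$.

Normwise perturbation bounds are due to Konstantinov, Petkov and Christov [9] for the Schur decomposition and to Sun [13] for pairs. Petkov [11] introduced a componentwise analysis, which Zhang, Li and Wei [14] extended to pairs. Their linear bounds are built from the row norms of two matrices $L^{-1}$ and $Z$, recalled in Section 2. In particular, they bound the relative condition number of a finite nonzero eigenvalue by
$$\frac{\|Z_{i,:}\|_2}{|t_{ii}|}+\frac{\|Z_{i+n,:}\|_2}{|r_{ii}|}.\tag{1.1}$$
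This bound involves no eigenvectors, and it was close to the classical one in their $5\times5$ test.

These analyses fix the ordering. Work on reordering (e.g., [7, 12]) treats the stability of the swaps and condition estimates for the resulting form. We ask how much $L^{-1}$ and $Z$ can depend on the ordering, and which ordering should be preferred. To our knowledge, this has not been studied. The question bears directly on (1.1), which depends on the ordering although the quantity it estimates does not.

For Gaussian data, mean square condition numbers of single eigenvalues and eigenpairs were studied in [1, 2]. Product formulas for eigenvector overlaps were found by Chalker and Mehlig [4], refined by Bourgade and Dubach [3], and carried over to the spherical ensemble by Dubach [5]. All these quantities are independent of the ordering. We use their recursion on subsets of the spectrum to evaluate the order-dependent ones.

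Section 2 fixes the notation. Sections 3 and 4 give deterministic bounds for arbitrary reorderings and adjacent swaps. Section 5 derives conditional expectations for Gaussian pairs, and Sections 6 and 7 apply them to random and sorted orderings. Section 8 determines the typical accuracy of (1.1) under random ordering. Section 9 contains the examples that bound the exponents from below.

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ and $\|(E,F)\|_F^2=\|E\|_F^2+\|F\|_F^2$. Vector norms are Euclidean. Put
$$\tau_{ij}=(t_{ij},r_{ij})^T,\qquad d_i=\tau_{ii},\qquad\rho_i=\|d_i\|,\qquad u\wedge v=u_1v_2-u_2v_1.$$
The chordal distance $\chi_{ij}=\chi(\lambda_i,\lambda_j)=|d_i\wedge d_j|/(\rho_i\rho_j)$ is the Euclidean distance on the Riemann sphere of diameter one. For the uniform probability measure $\mu$ on this sphere, a cap of chordal radius $r\le1$ has measure $r^2$. The identity
$$|\det(A-zB)|=(1+|z|^2)^{n/2}\prod_i\rho_i\,\chi(\lambda_i,z)\tag{2.1}$$
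shows that $\prod_i\rho_i$ does not depend on the ordering.

Given a perturbation, set $(E,F)=(U^H\Delta AV,U^H\Delta BV)$. Let $X,Y$ be the strictly lower triangular matrices for which
$$\dot T=E+TY-XT,\qquad\dot R=F+RY-XR\tag{2.2}$$
are upper triangular. With $h_{ij}=(e_{ij},f_{ij})^T$, this means
$$y_{ij}d_i-x_{ij}d_j=-h_{ij}-\sum_{k>i}\tau_{ik}y_{kj}+\sum_{k<j}x_{ik}\tau_{kj},\qquad i>j.\tag{2.3}$$
The matrix of this system in the unknowns $(X,Y)$ is $L$. It is block triangular, with nonsingular $2\times2$ diagonal blocks $L_{ij}=[-d_j,\ d_i]$. If two arbitrary matrices make (2.2) upper triangular, their strictly lower parts are $X$ and $Y$.

To first order, the entries of $X,Y$ are the basic perturbation vectors of [14], and the perturbation of $d_i$ is
$$\dot d_i=(\dot t_{ii},\dot r_{ii})^T=h_{ii}+\sum_{k>i}\tau_{ik}y_{ki}-\sum_{k<i}x_{ik}\tau_{ki}.\tag{2.4}$$

For a linear function $\phi$ of $(E,F)$, let $\|\phi\|_*$ be the Frobenius norm of its coefficient matrix. Equivalently, $\|\phi\|_*^2=\mathbb E\|\phi\|_F^2$ when $E,F$ have independent standard complex Gaussian entries. The row norms of $L^{-1}$ are the numbers $\|x_{ij}\|_*$ and $\|y_{ij}\|_*$. Those of $Z$ are $\|Z_{i,:}\|_2=\|\dot t_{ii}\|_*$ and $\|Z_{i+n,:}\|_2=\|\dot r_{ii}\|_*$. Define
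$$\kappa=\|(A,B)\|_F\|L^{-1}\|_2,\qquad\zeta_i=\|\dot d_i\|_*.$$
Up to a factor $\sqrt2$, $\kappa$ is the condition number of $(U,V)$ for relative perturbations in the Frobenius norm.

Let $\xi_i,\eta_i$ be the right and left eigenvectors of $(T,R)$ with $i$th entry one, and let $\omega_i=\|\xi_i\|\|\eta_i\|$. The matrix $\Xi$ with columns $\xi_i$ and the matrix $\Upsilon$ with rows $\eta_i^H$ are unit upper triangular, and
$$\Upsilon T\Xi=\operatorname{diag}(t_{ii}),\qquad\Upsilon R\Xi=\operatorname{diag}(r_{ii}).\tag{2.5}$$
Since $\eta_i^HM\xi_i=m_{ii}$ for every upper triangular $M$, (2.2) gives
$$\dot d_i\wedge d_i=\eta_i^H(r_{ii}E-t_{ii}F)\xi_i,\qquad\|\dot d_i\wedge d_i\|_*=\rho_i\omega_i.\tag{2.6}$$
Hence the condition number estimated by (1.1) equals $\rho_i\omega_i/|t_{ii}r_{ii}|$. The *overestimation factor* $\Gamma_i\ge1$ is the ratio of (1.1) to this value. It satisfies
$$\min\{\chi(\lambda_i,0),\chi(\lambda_i,\infty)\}\,\frac{\zeta_i}{\omega_i}\le\Gamma_i\le\frac{\zeta_i}{\omega_i}.\tag{2.7}$$

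A *rotation* of the pair multiplies all the $\tau_{ij}$ by one $2\times2$ unitary matrix. It preserves $\chi_{ij}$, $\rho_i$, $\omega_i$, $\zeta_i$ and the row norms of $L^{-1}$.

## 3 Bounds for an arbitrary reordering

Scale the pair so that $\|(A,B)\|_F=1$. Let $(T',R')=U_1^H(T,R)V_1$ be a reordered form, with condition number $\kappa'$.

The matrices $L_{ij}^{-1}$ are diagonal blocks of $L^{-1}$, so they have norm at most $\kappa$. The distance from $d_a$ to the line spanned by $d_b$ is $\rho_a\chi_{ab}$. Therefore
$$g_a:=\frac1{\kappa\rho_a}\le\chi_{ab}\le1\quad(a\ne b),\qquad n\le\kappa^2\sum_a\rho_a^2\le\kappa^2.\tag{3.1}$$

We first bound the eigenvectors. By (2.4), the vector with entries $(\dot d_i-h_{ii})\wedge d_i/\rho_i$ is the image of $(X,Y)$ under a matrix $M$ with
$$\|M\|_F^2\le2\sum_{i<k}\|\tau_{ik}\|^2=2\Big(1-\sum_i\rho_i^2\Big).$$
Since $X,Y$ do not involve the $h_{ii}$, (2.6) and (3.1) give
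$$\sum_i\omega_i^2=n+\|ML^{-1}\|_F^2\le2\kappa^2.\tag{3.2}$$

Next we construct a solution that serves all orderings at once. Let $\|(E,F)\|_F=1$. Define matrices $\alpha,\beta$ with zero diagonal by
$$\beta_{ab}d_a-\alpha_{ab}d_b=-(\eta_a^HE\xi_b,\ \eta_a^HF\xi_b)^T,\qquad a\ne b.$$
Cramer's rule gives
$$|\beta_{ab}|\le\frac{\|\eta_a\|\|\xi_b\|}{\rho_a\chi_{ab}},\qquad|\alpha_{ab}|\le\frac{\|\eta_a\|\|\xi_b\|}{\rho_b\chi_{ab}}.$$
By (2.5), row $b$ of $\Xi^{-1}$ has norm at most $\|\eta_b\|/\rho_b$, and column $a$ of $\Upsilon^{-1}$ has norm at most $\|\xi_a\|/\rho_a$. Thus $\widehat X=\Upsilon^{-1}\alpha\Upsilon$ and $\widehat Y=\Xi\beta\Xi^{-1}$ each have Frobenius norm at most $\sum_{a\ne b}\omega_a\omega_b/(\rho_a\rho_b\chi_{ab})$.

The matrix $\Upsilon(E+T\widehat Y-\widehat XT)\Xi$ is diagonal. The leading columns of $V_1$ and $U_1$ span the same spaces as corresponding sets of columns of $\Xi$ and $\Upsilon^{-1}$. Hence $U_1^H(E+T\widehat Y-\widehat XT)V_1$ is upper triangular, and the same holds with $F,R$. The strictly lower parts of $U_1^H\widehat XU_1$ and $V_1^H\widehat YV_1$ therefore solve the reordered system. Consequently
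$$\kappa'\le\sqrt2\,\kappa^2\sum_{a\ne b}\frac{\omega_a\omega_bg_ag_b}{\chi_{ab}}.\tag{3.3}$$

A packing argument bounds this sum without a factor depending on $n$. By (3.1), the open caps $C_a$ with centre $\lambda_a$ and radius $g_a/2$ are disjoint, and $\chi(u,v)\le2\chi_{ab}$ on $C_a\times C_b$. Put $f=\sum_a(2\omega_a/g_a)\mathbf 1_{C_a}$, so that $\int_{C_a}f\,d\mu=\omega_ag_a/2$. Using $2f(u)f(v)\le f(u)^2+f(v)^2$ and $\int\chi(u,v)^{-1}d\mu(v)=2$, we get
$$\sum_{a\ne b}\frac{\omega_a\omega_bg_ag_b}{\chi_{ab}}\le8\iint\frac{f(u)f(v)}{\chi(u,v)}\,d\mu\,d\mu\le16\int f^2d\mu=16\sum_a\omega_a^2.$$
With (3.2) and (3.3), this gives $\kappa'\le32\sqrt2\,\kappa^4$ and proves our first result.

**Theorem 1.** *For a regular pair with distinct eigenvalues, the condition numbers of any two orderings satisfy $\kappa'\le46\kappa^4$.*

**Remark 1.** Section 9.2 shows that no exponent below $3$ is possible, even for $n=4$ and a fixed spectrum. We have not determined the optimal exponent in $[3,4]$.

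## 4 Bounds for an adjacent swap

Keep the scaling of Section 3. Suppose now that only the eigenvalues in the positions $J=\{k,k+1\}$ are exchanged, so that $U_1,V_1$ act only on these coordinates. Write $\chi=\chi_{k,k+1}$.

For $\|(E,F)\|_F=1$ we have $\|(X,Y)\|_F\le\kappa$ and $\|(\dot T,\dot R)\|_F\le1+\sqrt2\kappa$. The pair $U_1^H(\dot T,\dot R)V_1$ is upper triangular except at $(k+1,k)$. This entry is removed by corrections to the unknowns in the same position, and these create no other entries below the diagonal. Thus
$$\kappa'\le\kappa+(1+\sqrt2\kappa)\ell,\qquad\ell:=\|(L'_{k+1,k})^{-1}\|_2\le\frac{(\rho_k'^2+\rho_{k+1}'^2)^{1/2}}{\rho_k'\rho_{k+1}'\chi}.\tag{4.1}$$
By (2.1), $\rho_k'\rho_{k+1}'=\rho_k\rho_{k+1}$. Hence (3.1) gives $\ell\le\kappa^2\chi$. For $n=2$ this already shows $\kappa'=\ell\le\kappa^2$.

For $n\ge3$, a neighbouring eigenvalue provides a second bound. Choose $c\in\{k-1,k+2\}\cap N$ and put $G=(r_{cc}T_{JJ}-t_{cc}R_{JJ})/\rho_c$. Take $(E,F)$ supported on $J\times\{c\}$ if $c=k-1$, and on $\{c\}\times J$ if $c=k+2$. In these two cases (2.3) gives, respectively,
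$$GY_{Jc}=\frac{t_{cc}F_{Jc}-r_{cc}E_{Jc}}{\rho_c},\qquad X_{cJ}G=\frac{r_{cc}E_{cJ}-t_{cc}F_{cJ}}{\rho_c}.$$
Every unit vector occurs as a right-hand side with $\|(E,F)\|_F=1$, so $\|G^{-1}\|_2\le\kappa$.

The swap turns $G$ into a triangular matrix with the same singular values, whose diagonal entries have moduli at most $\rho_k'$ and $\rho_{k+1}'$. Therefore $\rho_k',\rho_{k+1}'\ge1/\kappa$, and $\ell\le\sqrt2\kappa/\chi$. The geometric mean of the two bounds is $\ell\le2^{1/4}\kappa^{3/2}$. Substituting this in (4.1) and using $\kappa\ge\sqrt3$, we arrive at the following theorem.

**Theorem 2.** *For a regular pair with distinct eigenvalues, two orderings that differ by an adjacent swap satisfy $\kappa'\le3\kappa^{5/2}$.*

Section 9.1 shows that the exponent $5/2$ is optimal.

## 5 Conditional expectations for Gaussian pairs

In Sections 5–8, the entries of $A,B$ are independent standard complex Gaussians. An *ordering rule* is a measurable rule that uses only the eigenvalues and, possibly, independent randomness. *Random ordering* means a uniform independent permutation. We give the columns of $U,V$ independent uniform phases. We write $\mathbb E_\Lambda$ for expectation given the ordered eigenvalues, and $C$ for absolute constants.

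For $m\le n$, let $\mathcal M(z_1,\dots,z_m)$ be the law of an upper triangular pair of order $m$ with these eigenvalues and the following independent ingredients. The strictly upper entries are standard complex Gaussians, $\rho_k^2\sim\mathrm{Gamma}(n+1)$, and the $d_k$ have uniform phases. In particular, $\mathbb E\rho_k^{-2}=1/n$. We use three known facts.

**(G1)** Under random ordering, $(T,R)$ has density proportional to $\prod_{i<j}|d_i\wedge d_j|^2e^{-\|(T,R)\|_F^2}$; see [6, 10]. The product is the Jacobian $|\det L|^2$. Thus the eigenvalues have density proportional to $\prod_{i<j}\chi_{ij}^2$ with respect to $\mu^{\otimes n}$. For every ordering rule, the conditional law of $(T,R)$ is $\mathcal M(\lambda_1,\dots,\lambda_n)$.

**(G2)** The eigenvalues form the determinantal projection process of the subspace $\{p(z)(1+|z|^2)^{-(n-1)/2}:\deg p<n\}$ of $L^2(\mu)$ [6, 10]. Their intensity is $n$. Given an eigenvalue at $u$, the others have intensity
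$$n\big(1-(1-\chi(u,\cdot)^2)^{n-1}\big)\le n\min\{1,n\chi(u,\cdot)^2\}.$$

**(G3)** Under random ordering and for fixed $a$, the numbers $\chi_{ab}^2$, $b\ne a$, are distributed as a uniform rearrangement of independent variables $\beta_k\sim\mathrm{Beta}(k,n+1-k)$, $2\le k\le n$. This is Kostlan's property [5, Proposition 1.3] combined with rotation invariance. Note that $\mathbb E(n\beta_k)^{-1}=1/(k-1)$.

For $S\subseteq N$ and distinct $a,b\in S$, define
$$\phi_k^{ab}=\frac{(1+\lambda_a\bar\lambda_b)(1+|\lambda_k|^2)}{n(\lambda_k-\lambda_a)\overline{(\lambda_k-\lambda_b)}},$$
$$O_{ab}(S)=\frac1{n\chi_{ab}^2}\prod_{k\in S\setminus\{a,b\}}(1+\phi_k^{ab}),\qquad W_a(S)=\prod_{k\in S\setminus\{a\}}\Big(1+\frac1{n\chi_{ak}^2}\Big).$$
Then $O_{ba}=\overline{O_{ab}}$ and $|\phi_k^{ab}|\le1/(n\chi_{ak}\chi_{bk})$. For $S=N$, product formulas of the following kind are due to Dubach [5]. We need proper subsets as well, so we include a proof.

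**Lemma 1.** *Let a pair have law $\mathcal M(\lambda_k:k\in S)$, with distinct finite eigenvalues and right spectral projectors $\Pi_a$.*

1. *Up to unitary equivalence, its law does not depend on the order of the eigenvalues.*
2. *We have $\omega_a^2=\prod_{k\ne a}\big(1+|\gamma_k|^2/(\rho_k\chi_{ak})^2\big)$, where the $\gamma_k$ are independent standard complex Gaussians, independent of the $\rho_k$. In particular, $\mathbb E\omega_a^2=W_a(S)$.*
3. *For $a\ne b$, $\mathbb E\operatorname{tr}(\Pi_a\Pi_b^H)=-O_{ab}(S)$. Moreover, $\sum_{b\ne a}O_{ab}(S)=W_a(S)-1$.*

*Proof.* Let $m=|S|$. Reweight the law of a randomly ordered Gaussian pair of order $m$ by $(\prod_k\rho_k)^{2(n-m)}$. By (2.1), the ordering remains uniform given the pair. By (G1), the conditional law of the Schur form given the ordered eigenvalues is $\mathcal M$. This proves part 1 for almost all eigenvalues, and then for all by continuity.

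Back substitution gives
$$(\xi_a)_k=-\sum_{l>k}\frac{t_{kl}-\lambda_ar_{kl}}{t_{kk}-\lambda_ar_{kk}}\,(\xi_a)_l,\qquad k<a.\tag{5.1}$$
Given the diagonal and the lower rows, this entry is Gaussian with variance $(\rho_k\chi_{ak})^{-2}\sum_{l>k}|(\xi_a)_l|^2$. This yields the factors with $k<a$ in part 2. The vector $\eta_a$ yields the others, from a disjoint set of Gaussian entries.

For part 3, use part 1 to place $a,b$ in positions $m-1,m$. With $c=(\xi_b)_{m-1}$, we have
$$\operatorname{tr}(\Pi_a\Pi_b^H)=-c\,\xi_b^H\xi_a,\qquad\mathbb E|c|^2=\frac1{n\chi_{ab}^2}.$$
The partial sums $s_k=\sum_{l\ge k}(\xi_a)_l\overline{(\xi_b)_l}$ start from $s_{m-1}=\bar c$. By (5.1), averaging $s_k$ over row $k$ gives $(1+\phi_k^{ab})s_{k+1}$. This proves the first formula. Placing $a$ last shows that $\mathbb E\|\Pi_a\|_F^2=\mathbb E\omega_a^2$. The second formula now follows from $\sum_b\operatorname{tr}(\Pi_a\Pi_b^H)=1$. ∎

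We now connect these projectors with $L^{-1}$. Let $P$ be an initial segment of $N$ and $Q$ a disjoint final segment. By (2.2),
$$T_{QQ}Y_{QP}-X_{QP}T_{PP}=-E_{QP},\qquad R_{QQ}Y_{QP}-X_{QP}R_{PP}=-F_{QP}.\tag{5.2}$$
Take $(E,F)$ Gaussian and independent of $(T,R)$. Given the eigenvalues, the auxiliary pair
$$\widehat T=\begin{bmatrix}T_{QQ}&E_{QP}\\0&T_{PP}\end{bmatrix},\qquad\widehat R=\begin{bmatrix}R_{QQ}&F_{QP}\\0&R_{PP}\end{bmatrix}\tag{5.3}$$
again has law $\mathcal M$. By (5.2), its projectors satisfy
$$\sum_{a\in P}\Pi_a=\begin{bmatrix}0&Y_{QP}\\0&I\end{bmatrix},\qquad\sum_{b\in Q}\Pi_b=\begin{bmatrix}I&-Y_{QP}\\0&0\end{bmatrix}.\tag{5.4}$$
Taking the inner product of these two matrices gives
$$\mathbb E_\Lambda\|Y_{QP}\|_*^2=\sum_{a\in P,\,b\in Q}O_{ab}(P\cup Q)=\mathbb E_\Lambda\|X_{QP}\|_*^2.\tag{5.5}$$
The second equality follows from the first by transposing the pair and reversing the indices.

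For the diagonal, fix $i$ and take $P=\{1,\dots,i-1\}$ and $Q=\{i+1,\dots,n\}$. Put
$$c_i=\mathbb E_\Lambda\big(\|Y_{Qi}\|_*^2+\|X_{iP}\|_*^2\big),$$
so that $\sum_ic_i=\mathbb E_\Lambda\|L^{-1}\|_F^2$. Add (5.5) for $(P\cup\{i\},Q)$ and for $(P,Q\cup\{i\})$, and subtract it twice for $(P,Q)$. By Lemma 1,
$$c_i=W_i(N)-1+2D_i,$$
where
$$D_i=\operatorname{Re}\sum_{a<i<b}\big(O_{ab}(N)-O_{ab}(N\setminus\{i\})\big)=\operatorname{Re}\sum_{a<i<b}\phi_i^{ab}\,O_{ab}(N\setminus\{i\}).\tag{5.6}$$

Apply a rotation depending only on $\lambda_i$ to make $t_{ii}=0$. The conditional law is still of the form $\mathcal M$, and (2.2) gives
$$Y_{Qi}=T_{QQ}^{-1}(X_{QP}T_{Pi}-E_{Qi}),\qquad X_{iP}=(E_{iP}+T_{iQ}Y_{QP})T_{PP}^{-1},\tag{5.7}$$
$$\dot t_{ii}=e_{ii}+T_{iQ}Y_{Qi}-X_{iP}T_{Pi},\qquad\dot r_{ii}=f_{ii}+R_{iQ}Y_{Qi}-X_{iP}R_{Pi}.\tag{5.8}$$
Neither expression in (5.7) involves the Gaussian vectors $R_{iQ}$ and $R_{Pi}$. Hence $\mathbb E_\Lambda\|\dot r_{ii}\|_*^2=1+c_i$.

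Also $\|\dot t_{ii}\|_*=\omega_i$ by (2.6). Since $Y_{Qi}$ does not involve $T_{iQ}$, and $X_{iP}$ does not involve $T_{Pi}$, the first formula in (5.8) gives $W_i(N)\le1+2c_i$. We collect these results.

**Theorem 3.** *For a complex Gaussian pair and every ordering rule,*
$$\mathbb E_\Lambda\zeta_i^2=2W_i(N)+2D_i,$$
$$\mathbb E_\Lambda\|L^{-1}\|_F^2=\sum_i\big(W_i(N)-1+2D_i\big)\ge\frac12\sum_i\big(W_i(N)-1\big).$$

## 6 Exact formulas for the random ordering

Let $H_n=\sum_{k=1}^n1/k$. The product of $\beta_k$ with an independent $\mathrm{Gamma}(n+1)$ variable is $\mathrm{Gamma}(k)$. By (G3) and Lemma 1, $\omega_a^2$ is therefore a product of independent factors indexed by $k=2,\dots,n$. The $k$th factor has mean $k/(k-1)$, and its reciprocal has mean $k/(k+1)$. Thus (cf. [5])
$$\mathbb E\omega_a^2=\mathbb EW_a(N)=n,\qquad\mathbb E\omega_a^{-2}=\frac2{n+1}.\tag{6.1}$$

Deleting an index $i\ne a$ deletes a uniformly chosen factor, so
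$$\mathbb EW_a(N\setminus\{i\})=\frac n{n-1}\sum_{k=2}^n\frac{k-1}k=\frac{n(n-H_n)}{n-1}.$$
By exchangeability and Lemma 1, $\mathbb EO_{ab}(S)=(\mathbb EW_a(S)-1)/(|S|-1)$. For $n\ge3$, each of the $(i-1)(n-i)$ terms in (5.6) therefore has mean
$$1-\frac{\mathbb EW_a(N\setminus\{i\})-1}{n-2}=\frac{nH_n-2n+1}{(n-1)(n-2)}.$$
Exchanging $A$ and $B$ shows that rows $i$ and $i+n$ of $Z$ have the same mean square norm. Since $\sum_i(i-1)(n-i)=\binom n3$, Theorem 3 yields the following formulas.

**Theorem 4.** *For a complex Gaussian pair with $n\ge3$ and random ordering,*
$$\mathbb E\|Z_{i,:}\|_2^2=\mathbb E\|Z_{i+n,:}\|_2^2=n+(i-1)(n-i)\,\frac{nH_n-2n+1}{(n-1)(n-2)},$$
$$\mathbb E\|L^{-1}\|_F^2=\frac n3\,(nH_n+n-2).$$

**Remark 2.** If $i/n\to s\in(0,1)$, the first expression is asymptotic to $s(1-s)\,n\log n$, whereas $\mathbb E\omega_i^2=n$. For $n=5$ its largest value is only $5+29/36$, so the effect is hard to see in small experiments.

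## 7 Bounds for general ordering rules and for sorting by modulus

The sums $\sum_i\mathbb E_\Lambda\omega_i^{\pm2}$ are symmetric in the eigenvalues. Hence (6.1), averaged over $a$, holds for every rule, and Theorem 3 gives
$$\tfrac12n(n-1)\le\mathbb E\|L^{-1}\|_F^2=n(n-1)+2\sum_i\mathbb ED_i.\tag{7.1}$$
By (5.6),
$$\sum_i|D_i|\le\sum_{a<i<b}\frac1{n^2\chi_{ab}^2\chi_{ai}\chi_{bi}}\prod_{k\ne a,b,i}\Big(1+\frac1{n\chi_{ak}\chi_{bk}}\Big),\tag{7.2}$$
where the sum on the right runs over triples.

We first need an integral estimate. Fix $u,v$ with $\delta=\chi(u,v)>0$, and put
$$I(\Omega)=\int_\Omega\frac{d\mu(z)}{\chi(u,z)\chi(v,z)}.$$
Each cap of radius $\delta/2$ about $u$ or $v$ contributes at most $2$. Applying the arithmetic–geometric mean inequality elsewhere gives
$$I(\Omega)\le4+\frac12\sum_{x\in\{u,v\}}\int_{\Omega\cap\{\chi(x,\cdot)\ge\delta/2\}}\frac{d\mu(z)}{\chi(x,z)^2}\le4+\log\frac4{\delta^2}.\tag{7.3}$$

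For the band $\Omega_{uv}=\{z:|u|\le|z|\le|v|\}$ the logarithm disappears. The band has geodesic width at most $\pi\delta/2$, and a circle of latitude meets a cap of radius $r$ in an arc of length at most $2\pi r$. As the sphere has area $\pi$, the band meets such a cap in measure at most $\pi\delta r$. The first inequality in (7.3) then gives
$$I(\Omega_{uv})\le4+\int_{\delta/2}^\infty2r^{-3}\,\pi\delta r\,dr=4+4\pi.\tag{7.4}$$

Now consider eigenvalues at $u,v,z$. By (G2), their joint intensity is at most $n^3\min\{1,n\delta^2\}$. Given them, the remaining eigenvalues form the projection process of the functions in (G2) that vanish at $u,v,z$. Passing to a subspace decreases the intensity, so the intensity $\nu$ of this process satisfies
$$\nu(w)\le n\min\{1,n\chi(u,w)^2,n\chi(v,w)^2\}.$$

Let $\psi(w)=1/(n\chi(u,w)\chi(v,w))$, and let $\Psi$ be the compression of multiplication by $\psi$ to that subspace. The conditional expectation of the product in (7.2) is
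$$\det(I+\Psi)\le e^{\operatorname{tr}\Psi}=\exp\int\psi\nu\,d\mu.$$
By (7.3), the last integral is at most $4+\log(4/\delta^2)$. By the arithmetic–geometric mean inequality, it is also at most $\int_0^1\min\{n,1/s\}\,ds=1+\log n$. So the conditional expectation is at most $C\min\{n,\delta^{-2}\}$.

Taking expectations in (7.2), we obtain
$$\mathbb E\sum_i|D_i|\le Cn\iint\min\{n,\delta^{-2}\}^2\,I(\Omega)\,d\mu(u)\,d\mu(v).$$
Here $\Omega$ is the whole sphere for a general rule. If $|\lambda_1|\le\dots\le|\lambda_n|$, we may take $\Omega=\Omega_{uv}$. Since $\delta^2$ is uniform on $[0,1]$, the double integral is $O(n\log n)$ in the first case by (7.3), and $O(n)$ in the second by (7.4).

Finally, Theorem 3 gives $\sum_i\mathbb E\zeta_i^2=\mathbb E\|L^{-1}\|_F^2+n(n+1)$. By (2.7), (6.1) and the Cauchy–Schwarz inequality,
$$\frac1n\sum_i\mathbb E\Gamma_i\le\Big(2+\frac{2\,\mathbb E\|L^{-1}\|_F^2}{n(n+1)}\Big)^{1/2}.$$
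Together with (7.1), these estimates prove the next theorem.

**Theorem 5.** *For a complex Gaussian pair, every ordering rule satisfies*
$$\tfrac12n(n-1)\le\mathbb E\|L^{-1}\|_F^2\le Cn^2\log n.$$
*If the eigenvalues are sorted by increasing modulus, then*
$$\mathbb E\|L^{-1}\|_F^2\le Cn^2,\qquad\frac1n\sum_i\mathbb E\Gamma_i\le C.$$

**Remark 3.** For $\mathbb E\|L^{-1}\|_F^2$, sorting by modulus is thus the best ordering rule up to a constant factor. By Theorem 4, random ordering is the worst up to a constant factor.

## 8 The typical overestimation under random ordering

A large mean square could be caused by rare pairs. The next theorem shows that the logarithm in the row norms of $Z$ is typical.

**Theorem 6.** *Let $0<\sigma<1/2$ and $\varepsilon>0$. There is $c>0$ such that, for all sufficiently large $n$ and each $i$ with $\sigma n\le i\le(1-\sigma)n$, a complex Gaussian pair with random ordering satisfies*
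$$\mathbb P\Big(c\sqrt{\log n}\le\Gamma_i\le c^{-1}\sqrt{\log n}\Big)\ge1-\varepsilon.$$

*Proof.* By (2.7), (6.1) and Theorem 4, $\mathbb E\Gamma_i=O(\sqrt{\log n})$. This gives the upper bound.

For the lower bound, fix any admissible sequence $i=i(n)$. Write $a_n\succeq b_n$ if $\lim_{c\downarrow0}\limsup_n\mathbb P(a_n<cb_n)=0$. This relation is transitive. Since $\lambda_i$ is uniform on the sphere and $\mathbb E\omega_i^2=n$, it suffices by (2.7) to prove $\zeta_i\succeq\sqrt{n\log n}$.

*Step 1: reduction to a sum over a random subset.* For a standard complex Gaussian vector $g$, a fixed vector $a$ and a fixed matrix $M\ne0$,
$$\mathbb P\big(\|a+Mg\|^2\le t\|M\|_F^2\big)\le et.\tag{8.1}$$
Indeed, $\mathbb Ee^{-s\|a+Mg\|^2}\le\det(I+sM^HM)^{-1}\le1/(s\|M\|_F^2)$, and we take $s=1/(t\|M\|_F^2)$.

Use the rotation and the sets $P,Q$ of (5.7). Apply (8.1) to the coefficient vector of $\dot r_{ii}$ with $g=R_{iQ}^T$, and then to that of $Y_{Qi}$ with $g=T_{Pi}$. This gives
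$$\zeta_i\succeq\|Y_{Qi}\|_*\succeq\|T_{QQ}^{-1}X_{QP}\|_*.$$
Also $\|Y_{Qi}\|_*\ge\|T_{QQ}^{-1}\|_F$. For independent Gaussian $(E,F)$, Markov's inequality gives $\|T_{QQ}^{-1}X_{QP}\|_*\succeq\|T_{QQ}^{-1}X_{QP}\|_F$.

For the pair (5.3), put $v_b=\Pi_b\widehat T^{-1}$. By (5.2) and (5.4), the nonzero blocks of $\sum_{b\in Q}v_b$ are $T_{QQ}^{-1}$ and $-T_{QQ}^{-1}X_{QP}$. Hence
$$\zeta_i\succeq\Big\|\sum_{b\in Q}v_b\Big\|_F,\qquad\|v_b\|_F=\frac{\widehat\omega_b}{\rho_b\chi_{bi}},\tag{8.2}$$
where $\widehat\omega_b$ refers to (5.3).

By part 1 of Lemma 1, the joint law of the $\chi_{bi}$ and the Gram matrix of the $v_b$ is invariant under permutations of $N\setminus\{i\}$. To estimate the sum in (8.2), we may therefore replace $Q$ by an independent uniform subset of the same size.

*Step 2: many terms are large.* Give $b\ne i$ the weight $w_b=(1+n\chi_{bi}^2)^{-1}$ if $n\chi_{bi}^2\le\sqrt n$, and $w_b=0$ otherwise. By (G2), the total weight has mean $\frac12\log n+O(1)$. By (G3), it is a sum of independent variables in $[0,1]$. It therefore exceeds $\frac13\log n$ with probability tending to one.

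By exchangeability, an expected sum over $b\ne i$ can be computed by fixing $b$ and summing over $i\ne b$. The independent factors of Section 6 then give
$$\mathbb E\sum_b\|v_b\|_F^2=\sum_{k=2}^n\frac1{k-1}\prod_{l\ne k}\frac l{l-1}\le nH_n,$$
$$\mathbb E\sum_b\frac{w_b^2}{\|v_b\|_F^2}\le\frac{n+1}n\sum_{k=2}^n\frac1{k-1}\prod_{l\ne k}\frac l{l+1}\le\frac{3H_n}n,$$
where the products run over $2\le l\le n$.

Fix $\theta>0$. Call $b$ *large* if $\|v_b\|_F^2\ge\theta nw_b>0$, and *small* if $\|v_b\|_F^2\le n^{1/3}$. By the second estimate, the indices that are not large have expected total weight at most $3\theta H_n$. Markov's inequality shows that, with probability at least $1-C\theta-o(1)$, both of the following hold:

- the large indices have total weight at least $\frac14\log n$;
- all but at most $n^{3/4}$ indices are small.

Condition on a family with these properties.

*Step 3: the random subset does not cancel these terms.* Assign the indices uniformly to the positions $P\cup Q$. Match $m=\min\{|P|,|Q|\}\ge\sigma n-1$ fixed positions of $Q$ with fixed positions of $P$. Call a matched pair *useful* if it has a large index $b$ in $Q$ and a small index $b'$ in $P$, and give it weight $w_b$.

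The total weight of large indices in matched positions of $Q$ has mean at least $m\log n/(4(n-1))$. Its variance is at most its mean, since we sample without replacement and $w_b\le1$. The expected weight lost to partners that are not small is a fraction $O(n^{-1/4})$ of that mean. Hence, with probability tending to one, the useful pairs have total weight at least $\frac\sigma8\log n$.

Now exchange the members of each matched pair independently with probability $1/2$. This preserves uniformity. Given the initial assignment, the sum in (8.2) is a fixed matrix plus $\sum\pm\frac12(v_b-v_{b'})$, with independent signs. For useful pairs and large $n$,
$$\big\|\tfrac12(v_b-v_{b'})\big\|_F^2\ge\theta nw_b/16.$$

Fix an integer $K$. For large $n$, split the useful pairs into $K$ groups, each of weight at least $\sigma\log n/(16K)$. The signed group sums $s_1,\dots,s_K$ are independent and symmetric, and $\mathbb E\|s_l\|_F^4\le3(\mathbb E\|s_l\|_F^2)^2$. By the Paley–Zygmund inequality, each of them has norm at least
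$$r=\Big(\frac{\theta\sigma\,n\log n}{512K}\Big)^{1/2}$$
with probability at least $1/12$. Thus at least $K/24$ of them do, with probability $1-O(1/K)$.

Kleitman's theorem [8] states that a randomly signed sum of $k$ vectors of norm at least $r$ in a Hilbert space lies in a given open ball of radius $r$ with probability at most $2^{-k}\binom k{\lfloor k/2\rfloor}\le k^{-1/2}$. By symmetry, we may attach new independent signs to the $s_l$ and apply the theorem to these signs. Altogether,
$$\mathbb P\Big(\Big\|\sum_{b\in Q}v_b\Big\|_F<r\Big)\le C\theta+CK^{-1/2}+o(1).$$
Since $\theta$ and $K$ are arbitrary, (8.2) gives $\zeta_i\succeq\sqrt{n\log n}$. ∎

## 9 Examples

Both examples are solved exactly from (2.3). In both, $\|(T,R)\|_F$ tends to a positive limit as $\epsilon\downarrow0$.

### 9.1 On the exponent for an adjacent swap

Let
$$T=\begin{bmatrix}\epsilon^2&0&1\\0&\epsilon^2&0\\0&0&0\end{bmatrix},\qquad R=\begin{bmatrix}0&0&0\\0&\epsilon&1\\0&0&\epsilon\end{bmatrix},$$
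with eigenvalues $\infty,\epsilon,0$. The solution of (2.3) is
$$x_{31}=\frac{e_{31}}{\epsilon^2},\qquad y_{31}=-\frac{f_{31}}\epsilon,\qquad x_{32}=\frac{e_{32}}{\epsilon^2},\qquad y_{32}=x_{32}-\frac{f_{32}}\epsilon,$$
$$y_{21}=-\frac{f_{21}+y_{31}}\epsilon,\qquad x_{21}=y_{21}+\frac{e_{21}}{\epsilon^2}.$$
Thus $\kappa\asymp\epsilon^{-2}$.

Put $s=\sqrt{1+\epsilon^2}$. Exchange the last two columns and multiply the last two rows by $s^{-1}\left[\begin{smallmatrix}1&\epsilon\\\epsilon&-1\end{smallmatrix}\right]$. This swaps the last two eigenvalues and gives
$$d_1'=(\epsilon^2,0)^T,\qquad d_2'=(0,s)^T,\qquad d_3'=s^{-1}(\epsilon^3,\epsilon^2)^T,\qquad\tau_{12}'=(1,0)^T.$$
In the new form, the perturbation whose only nonzero entry is $e_{31}=1$ produces $x_{31}=\epsilon^{-2}$ and $y_{32}=s\epsilon^{-5}$. Together with Theorem 2, this shows $\kappa'\asymp\kappa^{5/2}$.

### 9.2 On the exponent for an arbitrary reordering

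Let
$$T=\begin{bmatrix}0&0&1&0\\0&\epsilon&0&0\\0&0&-\epsilon&0\\0&0&0&1\end{bmatrix},\qquad R=\begin{bmatrix}\epsilon&0&0&0\\0&\epsilon&0&1\\0&0&\epsilon&0\\0&0&0&0\end{bmatrix}.$$
The eigenvalues are $0,1,-1,\infty$, and every $L_{ij}^{-1}$ has norm $O(\epsilon^{-1})$. We have $y_{41}=-e_{41}$ and $x_{41}=f_{41}/\epsilon$. Only two equations of (2.3) contain coupling terms, namely
$$y_{21}d_2-(x_{21}-y_{41}/\epsilon)\,d_1=-h_{21},\qquad(y_{43}-x_{41})\,d_4-x_{43}d_3=-h_{43}.$$
Hence $\kappa\asymp\epsilon^{-1}$.

Permuting rows and columns into the order $(2,4,1,3)$ gives a triangular pair with
$$d_1'=(\epsilon,\epsilon)^T,\qquad d_2'=(1,0)^T,\qquad d_3'=(0,\epsilon)^T,\qquad d_4'=(-\epsilon,\epsilon)^T.$$
Its only nonzero off-diagonal entries are $\tau_{12}'=(0,1)^T$ and $\tau_{34}'=(1,0)^T$. The perturbation whose only nonzero entry is $h_{41}=(1,-1)^T$ produces, in turn,
$$y_{41}=\epsilon^{-1},\qquad x_{31}=\epsilon^{-2},\qquad y_{32}=\epsilon^{-3}.$$
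Thus $\kappa'\ge c\kappa^3$ for a constant $c>0$, although the eigenvalues are fixed and well separated.
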